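# Optimal Sparse Algorithms for Contractions: Locality Beyond PageRank and $M$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-regularized PageRank problem can be solved in a time that depends on the support of its solution and not on the size of the graph. Martínez-Rubio, Wirth and Pokutta [MWP23] traced this to the sign pattern of $M$-matrices. In this work, we show that locality requires no sign pattern, symmetry, linearity or objective function. Suppose that a map contracts toward its fixed point by a factor $1-\gamma$ in the $\ell_p$ norm, and that the support of the fixed point has volume $V$. We give a lazy randomized iteration that approximates this point with work $\widetilde O(V\gamma^{-\max\{1,p-1\}})$, independently of the dimension. For $p\le2$ this is, up to logarithms, the cost of iterating on a support known in advance. For continuous maps, a second algorithm is exact and explores an expected volume of at most $(1+\gamma^{1-p})V$. We prove that every algorithm must explore a volume of $\Omega(V\gamma^{1-p})$. We also determine how far local acceleration extends. For general quadratics with condition number $\kappa$, the local complexity is $\widetilde\Theta(V\kappa)$, so acceleration is impossible. For bounded-degree least squares with a ridge term, $\widetilde O(V\sqrt\kappa)$ is attainable, and it is optimal when $\kappa\le V^2$.

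## 1 Introduction

*Local graph clustering* looks for a cluster near a seed vertex while visiting only a small part of a large graph. Its basic tool is the push algorithm for personalized PageRank [ACL06]. Fountoulakis et al. [FRS+19] recast this tool as a strongly convex problem with a sparse minimizer $x^*$. They showed that the *iterative shrinkage-thresholding algorithm* (ISTA) solves it in time $\widetilde O(V\kappa)$, where $V$ is the volume of the support of $x^*$ and $\kappa$ is the condition number. Fountoulakis and Yang [FY22] then asked whether this locality is compatible with acceleration.

The first positive answer came from [MWP23], with an exact algorithm, CDPR, and an accelerated one, ASPR. Both minimize a quadratic over the positive orthant when its Hessian is a positive-definite $M$-matrix. Both rest on one fact: at suitable points, a negative partial derivative certifies that the coordinate is in the support of $x^*$. Positive off-diagonal entries destroy this certificate. Two questions remain. Which problems can be solved at a cost governed by the support of their solution? And for which of them can that cost be accelerated?

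**Sparse Algorithms for Contractions.** We show that every contraction in an $\ell_p$ norm, $1\le p<\infty$, has a local algorithm. Our main algorithm runs the fixed-point iteration with a soft threshold, but it carries out each coordinate update only with a probability roughly proportional to the size of that coordinate. It needs no knowledge of the support or of its volume. For $p\le 2$, it takes $\widetilde O(1/\gamma)$ iterations of average cost $\widetilde O(V)$ (Theorem 6). Any method that contracts in the Euclidean norm can thus be made local as a black box. Table 1 summarizes the consequences.

**Problem Structure.** What replaces the certificate is a statement about the residual at a restricted fixed point. At least a fraction $1/(1+\gamma^{1-p})$ of its $\ell_p^p$ mass lies on the support of $x^*$ (Proposition 2). A random pivot rule therefore explores an expected volume of at most $(1+\gamma^{1-p})V$, and this is optimal for every $p$ (Theorems 3 and 9). PageRank belongs to the case $p=1$, the only one in which the explored volume does not depend on $\gamma$.

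**The Limits of Acceleration.** For general positive-definite Hessians, no algorithm improves on $V\kappa$ by more than logarithmic factors, even for linear systems with five nonzeros per row (Theorem 10). Hence neither CDPR nor ASPR has a counterpart for all convex quadratics. Acceleration returns for least squares with an explicit ridge term. There, in contrast to PageRank, the factor $\sqrt\kappa$ cannot be removed (Theorem 11). These bounds are unconditional and are not restricted to first-order methods.

**Table 1.** Complexities up to logarithmic factors. Here $k$ is the sparsity of the solution and $\Delta$ is a bound on the degrees; see Section 2.1.

| Problem | Source | Upper bound | Lower bound |
|---|---|---|---|
| $M$-matrix quadratics | ISTA [FRS+19, MWP23] | $V\kappa$ | |
| $M$-matrix quadratics | CDPR, ASPR [MWP23] | $k^3+kV$, $\;kV\sqrt\kappa$ | |
| $\ell_p$ contractions, explored volume | this work | $V\gamma^{1-p}$ | $V\gamma^{1-p}$ |
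| $\ell_p$ contractions, work | this work | $V\gamma^{-\max\{1,p-1\}}$ | $V\gamma^{1-p}$ |
| Strongly convex quadratics | this work | $V\kappa$ | $V\kappa$ |
| Strongly monotone inclusions | this work | $\Delta^2kL/\mu$ | $kL/\mu$ |
| Least squares with a ridge term | this work | $\Delta^2k\sqrt\kappa$ | $k\min\{k,\sqrt\kappa\}$ |

### 1.1 Other Related Works

For PageRank itself, [MWP23] has been superseded. Although FISTA can lose locality [FM26], an active-set method with Laplacian solvers is faster than CDPR [WY26]. The bound requested in [FY22] was reached in [CWY26, Zho26]. Almost-linear local work, independent of the teleportation parameter, was obtained in [LXYZ26] in a model with idealized linear solves. These results use the Laplacian structure, and we do not improve on them.

For convex minimization, greedy methods find approximate solutions with $\widetilde O(k\kappa)$ nonzeros [SSZ10]. Garber [Gar25] obtains unaccelerated linear rates with $k$-sparse updates and discusses the difficulty of accelerating them. These are the closest results to our upper bounds for quadratics. Their analyses rely on decreasing an objective function, which a general contraction does not have. For bilinear problems, [LYW+17] exploits primal and dual sparsity without acceleration, while the accelerated bounds of [CJST20] depend polynomially on the size of the matrix.

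For general contractions, random coordinate updates [CP15, PXYY16] have a cost proportional to the dimension. Thresholded iterations [CDD02, BS17] avoid the dimension, but the guaranteed size of each iterate grows as $\gamma\to0$. Random sparsification of the iterates [LW17] gives Monte Carlo accuracy. To the best of our knowledge, no bound of $\widetilde O(k/\gamma)$ coordinate updates was known for Euclidean contractions.

We borrow several ideas. The outline of Algorithm 1 is that of [MWP23]. Combining a contraction with a decreasing soft threshold appears in [BS17]. Moving a coordinate at a speed proportional to its size is the principle of exponentiated gradient [KW97]. Our update probability is a truncated logarithmic mean, which plays a similar role in [Maa11]. The instance of Theorem 11 is modeled on the pointer functions of [GPW15, ABB+17].

### 1.2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. The vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. Each coordinate has a known *price* $d_j\ge1$, and $\operatorname{vol}(S)=\sum_{j\in S}d_j$. For the solution $x^*\neq0$, we put $S^*=\operatorname{supp}(x^*)$, $k=|S^*|$ and $V=\operatorname{vol}(S^*)$. As in [MWP23], coordinates in $S^*$ are *good* and the others are *bad*. A *separable* function is a sum of closed proper convex functions of one variable each, whose proximal maps take constant time.

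The accuracy satisfies $0<\varepsilon\le\|x^*\|_p$. Hidden constants may depend on $p$. The notation $\widetilde O$ hides powers of $\log(V\|x^*\|_p/(\gamma\varepsilon))$, and never a dependence on $n$. Arithmetic operations, elementary functions and uniform random numbers have unit cost.

## 2 Contractions with Sparse Fixed Points

Let $p\in[1,\infty)$ and $\gamma\in(0,1/2]$. We study maps $T:\mathbb R^n\to\mathbb R^n$ such that, for an unknown point $x^*$,

$$\|T(x)-x^*\|_p\le(1-\gamma)\|x-x^*\|_p\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

Every $(1-\gamma)$-Lipschitz map satisfies (1). By the triangle inequality,

$$\gamma\|x-x^*\|_p\le\|T(x)-x\|_p\le2\|x-x^*\|_p. \tag{2}$$

So $x^*$ is the unique fixed point of $T$, and the residual $T(x)-x$ certifies accuracy.

An algorithm holds a point $x$, initially $0$, and sees $T(x)$. It pays $d_j$ each time it changes $x_j$, and its answer is its final point. Its *work* is the total payment. Its *explored volume* is the volume of the set of coordinates that it ever changes. With unit prices, the work is the number of coordinate updates.

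We call $T$ *locally computable* if the nonzero entries of $T(0)$ are given and the following holds for each $j$. A change of $x_j$ affects a set of at most $d_j$ entries of $T(x)$, which includes $j$, and these entries can be listed and refreshed in time $O(d_j)$.

### 2.1 Three Examples

The first example contains the problem of [MWP23], with their notion of volume. The second is Tseng's method [Tse00].

**Proposition 1.** *Let $\psi$ be separable.*

1. *Let $f$ be $L$-smooth and $\alpha$-strongly convex, and let $\kappa=L/\alpha$. The map $T(x)=\operatorname{prox}_{\psi/L}(x-\nabla f(x)/L)$ satisfies (1) for the minimizer of $f+\psi$, with $p=2$ and $\gamma=1/(2\kappa)$. If $f$ is a quadratic with Hessian $Q$, then $T$ is locally computable with $d_j=\operatorname{nnz}(Q_{:,j})$. If moreover $Q_{jj}-\sum_{i\ne j}|Q_{ij}|\ge\alpha$ for all $j$, then (1) also holds with $p=1$.*

2. *Let $F$ be monotone and $L$-Lipschitz, and let $F+\partial\psi$ be $\mu$-strongly monotone, with $\mu\le L$. For $\eta=1/(2L)$, the map*
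$$T(x)=w-\eta(F(w)-F(x)),\qquad w=\operatorname{prox}_{\eta\psi}(x-\eta F(x)),$$
*satisfies (1) for the zero of $F+\partial\psi$, with $p=2$ and $\gamma=\mu/(6L)$. If each variable affects at most $\Delta$ entries of $F$, which can be refreshed in time $O(\Delta)$, then $T$ is locally computable with $d_j=(\Delta+1)^2$.*

3. *Let $A$ have at most $\Delta$ nonzeros in each row and column, let $\|A\|_2^2\le L$, and let $\kappa=L/\alpha\ge1$. The problem*
$$\min_x\ \tfrac12\|Ax-b\|_2^2+\tfrac\alpha2\|x\|_2^2+\psi(x) \tag{3}$$
*is an instance of Item 2 with $\gamma=1/(6\sqrt\kappa)$, in the variables $x$ and $y=(Ax-b)/\sqrt\alpha$. Its sparsity is $k=\operatorname{nnz}(x^*)+\operatorname{nnz}(Ax^*-b)$.*

### 2.2 The Geometry of Restricted Fixed Points

A point $x$ is a *fixed point restricted to* $U\subseteq[n]$ if $\operatorname{supp}(x)\subseteq U$ and $T(x)_j=x_j$ for all $j\in U$. For a quadratic on the positive orthant, this is the minimizer over the face spanned by $U$, and its residual is the negative part of the gradient divided by $L$. For an $M$-matrix, that residual vanishes on all bad coordinates. In general, it cannot be concentrated on them.

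**Proposition 2.** *Let $T$ satisfy (1), let $x$ be a restricted fixed point, and let $v=T(x)-x$. Then*
$$\sum_{j\notin S^*}|v_j|^p\le\gamma^{1-p}\sum_{j\in S^*}|v_j|^p .$$

**Proof.** Put $D=\|x-x^*\|_p$, $a=\|v_{S^*}\|_p$ and $E=\|x-x^*+v_{S^*}\|_p\ge D-a$. We may assume $D>0$. A bad coordinate with $v_j\ne0$ lies outside $U$, so it has $x_j=x_j^*=0$. Therefore (1) reads
$$E^p+\sum_{j\notin S^*}|v_j|^p\le(1-\gamma)^pD^p .$$
In particular $E\le(1-\gamma)D$, and the mean value theorem gives
$$\sum_{j\notin S^*}|v_j|^p\le pD^{p-1}\big((1-\gamma)D-E\big)\le\gamma^{1-p}\cdot p(\gamma D)^{p-1}(a-\gamma D).$$
By the convexity of $s\mapsto s^p$, we have $p(\gamma D)^{p-1}(a-\gamma D)\le a^p-(\gamma D)^p\le a^p$. ∎

### 2.3 Algorithmic Intuition

Proposition 2 suggests growing $U$ by sampling from the residual. This bounds the explored volume, but it solves a restricted problem for each new coordinate. Bounding the work needs another idea, which we describe informally for $p=2$ and unit prices.

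Suppose that $x^*$ has $k$ entries of size $\theta$. One application of $T$ may move each of them by only $\gamma\theta$, so a threshold above $\gamma\theta$ could stop all progress. A soft threshold at this level keeps the $\ell_1$ norm of the iterates near $k\theta$ on average. That still allows $k/\gamma$ small entries in each of $1/\gamma$ iterations, for a total of $k/\gamma^2$ updates.

Theorem 9 shows that these small entries must be explored. However, they need not be updated often. If an entry of size $s\le\theta$ is updated with probability $s/\theta$, then an iteration makes about $k$ updates. A good entry now needs about $1/\gamma$ iterations to double. It has to double only $\log_2(1/\gamma)$ times, so little is lost.

## 3 Random Pivoting for Exact Solutions

In this section $T$ is continuous. Restricted fixed points then exist by Brouwer's theorem, because $x\mapsto T(x)_U$ maps the set $\{x:\operatorname{supp}(x)\subseteq U,\ \|x-x^*\|_p\le\|x^*\|_p/\gamma\}$ into itself. We treat their computation as a subroutine that changes only coordinates in $U$. For a quadratic on the orthant, it is a quadratic program with Hessian $Q_{U,U}$.

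> **Algorithm 1** (Random pivoting).
>
> 1. Set $U\gets\emptyset$ and $x\gets0$.
> 2. While $v=T(x)-x$ is nonzero:
>    - draw $j$ with probability proportional to $|v_j|^p/d_j$, and add it to $U$;
>    - let $x$ be a fixed point restricted to $U$.
> 3. Return $x$.

**Theorem 3.** *Algorithm 1 returns $x^*$. Its expected explored volume is at most $(1+\gamma^{1-p})V$.*

The algorithm does not need to know $\gamma$. For $p=1$ the bound is $2V$, which covers strictly diagonally dominant Hessians with arbitrary signs. For any positive-definite Hessian it is $O(V\kappa)$, with no logarithmic factor.

## 4 Lazy Sparse Iteration

We now assume only (1). Put $H=2+2\ln(1/\gamma)$ and $N=\lceil2pH^2/\gamma\rceil$. For a scale $\theta>0$, define
$$\theta_j=\theta\,d_j^{1/p},\qquad \operatorname{soft}_\theta(z)_j=\operatorname{sign}(z_j)\,(|z_j|-\gamma\theta_j)_+,\qquad \omega_j(s)=\min\Big\{\frac1\gamma,\ \max\Big\{1,\frac{\theta_j}{|s|}\Big\}\Big\},$$
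with $\omega_j(0)=1/\gamma$. The value $\omega_j(s)$ is the factor by which coordinate $j$ is slowed down at $s$. The algorithm keeps an internal vector $z$. The point at which it evaluates $T$ is always $x=\operatorname{soft}_\theta(z)$.

> **Algorithm 2** (Lazy sparse iteration).
>
> 1. Set $z\gets0$ and $\theta\gets\|T(0)\|_p/\gamma$.
> 2. Repeat $N$ times:
>    - let $y=z+(T(x)-z)/H$;
>    - independently for each $j$ with $y_j\ne z_j$, set $z_j\gets y_j$ with probability $q_j=(y_j-z_j)\big/\int_{z_j}^{y_j}\omega_j(s)\,ds$.
> 3. If $\|T(x)-x\|_p\le\gamma\varepsilon$, return $x$. Otherwise set $\theta\gets2^{-1/p}\theta$ and go to Step 2.

We call one execution of Steps 2 and 3 a *phase*. The coordinates move at different speeds, so the distance to $x^*$ can increase, even in expectation. We measure progress instead by
$$\Phi=\sum_j\Phi_j,\qquad\Phi_j=\Big|\int_{x_j^*}^{z_j}p\,|s-x_j^*|^{p-1}\,\omega_j(s)\,ds\Big|\ \ge\ |z_j-x_j^*|^p .$$
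The next lemma explains the choice of $q_j$. It compares a lazy step, measured in the weighted potential, with a full step, measured in the unweighted one. The same probability works for all convex functions at once, and hence for all values of the unknown $x_j^*$.

**Lemma 4.** *Let $\varphi:\mathbb R\to\mathbb R$ be convex, and let $a\ne t$. Put $b=a+(t-a)/H$, $R=\max\{|a|,|b|\}$ and $q=(b-a)/\int_a^b\omega_j$. Then $0<q\le1/\omega_j(R)\le1$, and*
$$q\int_a^b\varphi'(s)\,\omega_j(s)\,ds\le\frac{\varphi(t)-\varphi(a)}H .$$

The contraction and the threshold then keep the potential at the current scale.

**Theorem 5.** *Run Algorithm 2 without its stopping test. Before and after every iteration,*
$$\mathbb E\,\Phi\le8pH\,\theta^pV .$$

The potential bounds both the error and the rate at which bad coordinates are updated. This gives our main result.

**Theorem 6 (Computational complexities).** *Let $T$ satisfy (1). Any point returned by Algorithm 2 satisfies $\|x-x^*\|_p\le\varepsilon$. With probability at least $9/10$, the algorithm stops after $\widetilde O(1/\gamma)$ iterations and work*
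$$O\Big(V\,\gamma^{-\max\{1,\,p-1\}}\,\log^4\frac1\gamma\ \log\frac{V\|x^*\|_p}{\gamma\varepsilon}\Big),$$
*and, if $T$ is locally computable, in time $\widetilde O(V\gamma^{-\max\{1,p-1\}})$.*

Combining Theorem 6 with Proposition 1 yields the following.

**Corollary 7.** *In the locally computable settings of Proposition 1, a point within Euclidean distance $\varepsilon$ of the solution can be found, with probability at least $9/10$, in time*

1. *$\widetilde O(V\kappa)$ for any strongly convex quadratic plus a separable term;*
2. *$\widetilde O(\Delta^2kL/\mu)$ for strongly monotone inclusions;*
3. *$\widetilde O(\Delta^2k\sqrt\kappa)$ for Problem (3), which includes the elastic net and nonnegative ridge regression.*

### 4.1 A Variant for Dense Fixed Points

Exact sparsity is not essential. For $p>1$, define the volume of $x^*$ at scale $\theta$ as
$$V_\theta=\sum_jd_j\min\{1,|x_j^*|/\theta_j\}^{p-1}\le V .$$

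**Proposition 8.** *Let $p>1$, and run Algorithm 2 without its stopping test. The phase with scale $\theta$ has expected work $O(H^4V_\theta\gamma^{-\max\{1,p-1\}})$, and during it $\mathbb E\|x-x^*\|_p^p=O(H\theta^pV_\theta)$.*

For example, let $p=2$ and $\sum_j\sqrt{d_j}\,|x_j^*|\le B$, so that $V_\theta\le B/\theta$. Stopping when $\theta$ is of order $\varepsilon^2/(HB)$ gives mean squared error at most $\varepsilon^2$ with expected work $O(H^5B^2/(\gamma\varepsilon^2))$.

## 5 Lower Bounds

In this section, a randomized algorithm *solves* a family of instances if, on each of them, it finds a point at distance less than $1/2$ from $x^*$ with probability at least $2/3$. Each bound concerns its expected cost on the worst instance of the family.

**Theorem 9.** *Let $p\ge1$, $\gamma\le1/(4p)$ and $k\ge1$, and let all prices be equal. There is a family of maps, $(1-\gamma)$-Lipschitz in $\ell_p$ and with $k$-sparse fixed points, such that solving it requires an explored volume of at least $\frac1{18}(2p\gamma)^{1-p}V$.*

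Thus Theorem 3 is optimal up to a constant for every $p$, and Theorem 6 is optimal up to logarithms for every $p\ge2$.

For quadratics we allow the algorithm more. It knows all the data except the matrix, it may *read* any row or column, and its computation is free. Our instances have bounded degree, so $V=O(k)$, and the number of reads is a lower bound on the running time.

**Theorem 10 (No acceleration for general Hessians).** *Let $\kappa$ be sufficiently large and $k\ge\log_2\kappa$. There is a family of quadratics with positive-definite Hessians, at most five nonzeros per row, condition number at most $\kappa$, and minimizers with at most $k$ nonzeros, such that solving it requires $\Omega(k\kappa/\log^2\kappa)$ reads of the Hessian. This holds both on $\mathbb R^n$ and on the positive orthant.*

These instances are least-squares problems, and the bound persists if the algorithm can also read the design matrix. What separates them from Problem (3) is that their strong convexity comes from the data and not from a ridge term. Since gradients are monotone, the theorem also shows that the factor $kL/\mu$ in Corollary 7 is optimal up to logarithms.

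**Theorem 11 (The accelerated rate is optimal with a ridge term).** *Let $\xi=\min\{k,\sqrt\kappa\}$ be sufficiently large. There is a family of instances of (3), with $\psi$ the indicator of the positive orthant, $\Delta=3$, $L/\alpha=\kappa$ and sparsity at most $k$, such that solving it requires $\Omega(k\xi/\log^2\xi)$ reads of $A$.*

## 6 Conclusion

The locality of PageRank algorithms is an instance of a general property of contractions. The cost of not knowing the support is a factor of order $\gamma^{1-p}$ in the explored volume, and for $p\le2$ it is only a polylogarithmic factor in the work. Local acceleration is less general: it fails for arbitrary Hessians and holds for least squares with a ridge term.

Our bounds leave two regimes open. We have not determined the optimal work for $p<2$, nor the optimal running time for Problem (3) when $\kappa$ is much larger than $k^2$.

## Appendix A Missing Proofs

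### Proof of Proposition 1

*Item 1.* The map $x-\nabla f(x)/L$ is the gradient of $\frac12\|x\|_2^2-f(x)/L$. This function is convex and $(1-1/\kappa)$-smooth, so the map is $(1-1/\kappa)$-Lipschitz in $\ell_2$. Under diagonal dominance, every column of $I-Q/L$ has $\ell_1$ norm at most $1-1/\kappa$. The proximal map acts on each coordinate as a $1$-Lipschitz function, so it preserves both bounds. For a quadratic, a change of $x_j$ changes the gradient by a multiple of $Q_{:,j}$.

*Item 2.* We have $x-T(x)\in\eta(F+\partial\psi)(w)$, so $\langle x-T(x),w-x^*\rangle\ge\eta\mu\|w-x^*\|^2$. Also $\|T(x)-w\|\le\frac12\|x-w\|$. Hence, in the Euclidean norm,
$$\begin{aligned}\|T(x)-x^*\|^2-\|x-x^*\|^2&=\|T(x)-w\|^2-\|x-w\|^2-2\langle x-T(x),w-x^*\rangle\\&\le-\tfrac34\|x-w\|^2-\tfrac\mu L\|w-x^*\|^2\le-\tfrac{3\mu}{8L}\|x-x^*\|^2 .\end{aligned}$$
This implies (1) with $\gamma=\mu/(6L)$. A change of $x_j$ affects at most $\Delta+1$ entries of $w$, and thus at most $(\Delta+1)^2$ entries of $T(x)$.

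*Item 3.* The optimality conditions are $0\in A^\top y+\sqrt\alpha\,x+\partial\psi(x)/\sqrt\alpha$ and $0=-Ax+\sqrt\alpha\,y+b$. The operator $F(x,y)=(A^\top y,-Ax)$ is skew-symmetric and $\sqrt L$-Lipschitz. The remaining terms form the subdifferential of a separable $\sqrt\alpha$-strongly convex function. ∎

### Proof of Theorem 3

The residual vanishes on $U$, so each round adds a new index. The algorithm therefore stops after at most $n$ rounds, and it stops at a fixed point.

Condition on the state at the start of a round, and let $Z=\sum_j|v_j|^p/d_j$. The expected good volume added is $Z^{-1}\sum_{j\in S^*}|v_j|^p$, and the expected bad volume added is $Z^{-1}\sum_{j\notin S^*}|v_j|^p$. By Proposition 2, the second is at most $\gamma^{1-p}$ times the first. The claim follows by summing over the rounds, since the total good volume added is at most $V$. ∎

### Proof of Lemma 4

Write $\omega=\omega_j$. This function is even and takes values in $[1,1/\gamma]$. On $(0,\infty)$ it is nonincreasing, while $s\,\omega(s)$ is nondecreasing. So for $0<s\le R$ we have $\omega(s)\le\omega(R)\min\{R/s,1/\gamma\}$, and integration gives
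$$\int_0^R\omega\le\tfrac H2\,R\,\omega(R). \tag{4}$$
For any interval $J$ with $\max_{s\in J}|s|=R$, it follows that
$$\min_J\omega=\omega(R)\le\frac1{|J|}\int_J\omega\le H\,\omega(R). \tag{5}$$
Indeed, if $0\notin J$, then the mean over $J$ is at most the mean over $[0,R]$. If $0\in J$, then $|J|\ge R$ and $J\subseteq[-R,R]$.

Applied to the interval between $a$ and $b$, (5) gives $q\le1/\omega(R)$, and also $q\,\omega\ge1/H$ on that interval. By reflection we may assume $a<b<t$. Let $\varphi'$ be the right derivative, which is nondecreasing. Then
$$q\int_a^b\varphi'\omega=\frac1H\int_a^b\varphi'+\int_a^b\varphi'\cdot\Big(q\omega-\frac1H\Big)\le\frac{\varphi(b)-\varphi(a)}H+\varphi'(b)(b-a)\Big(1-\frac1H\Big).$$
Finally, $(b-a)(1-1/H)=(t-b)/H$, and $\varphi'(b)(t-b)\le\varphi(t)-\varphi(b)$. ∎

### Proof of Theorem 5

Condition on the state before an iteration. Let $\Phi^+$ be the potential after it, and write $e_j=|z_j-x_j^*|$. Apply Lemma 4 to each coordinate, with $\varphi(s)=|s-x_j^*|^p$, $a=z_j$ and $t=T(x)_j$. Summing and using (1) gives
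$$H\,(\mathbb E\,\Phi^+-\Phi)\le\|T(x)-x^*\|_p^p-\|z-x^*\|_p^p\le\sum_jG_j,\qquad G_j=(1-\gamma)^p|x_j-x_j^*|^p-e_j^p. \tag{6}$$

*Good coordinates.* We have $(1-\gamma)|x_j-x_j^*|\le(1-\gamma)e_j+\gamma\theta_j$. By convexity, $G_j\le-\gamma e_j^p+\gamma\theta_j^p$. Moreover, $\int_{\mathbb R}(\omega_j-1)=2\theta_j\ln(1/\gamma)\le H\theta_j$. With Young's inequality, this gives
$$\Phi_j\le e_j^p+pHe_j^{p-1}\theta_j\le pH(e_j^p+\theta_j^p). \tag{7}$$
Therefore $G_j\le-\frac\gamma{pH}\Phi_j+2\gamma\theta_j^p$.

*Bad coordinates.* Here $e_j=|z_j|$. By the monotonicity of $\omega_j$ and by (4),
$$e_j^p\,\omega_j(e_j)\le\Phi_j\le\tfrac{pH}2\,e_j^p\,\omega_j(e_j). \tag{8}$$
If $e_j\le\gamma\theta_j$, then $x_j=0$ and $G_j=-e_j^p=-\gamma e_j^p\omega_j(e_j)$. Otherwise $c=(1-\gamma)(e_j-\gamma\theta_j)$ lies in $[0,e_j]$, and
$$G_j=c^p-e_j^p\le-e_j^{p-1}(e_j-c)=-\gamma e_j^{p-1}\big(e_j+(1-\gamma)\theta_j\big)\le-\tfrac\gamma2\,e_j^p\,\omega_j(e_j).$$
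The last step uses $\gamma\le1/2$ and $e_j\omega_j(e_j)=\max\{e_j,\theta_j\}$. In both cases, (8) gives $G_j\le-\frac\gamma{pH}\Phi_j$.

*Induction.* Put $K=pHV$ and $\nu=\gamma/(pH^2)$. Since $\sum_{j\in S^*}\theta_j^p=\theta^pV$, inequality (6) becomes
$$\mathbb E\,\Phi^+\le(1-\nu)\Phi+2\nu K\theta^p. \tag{9}$$
Initially $z=0$, and $\theta\ge\|x^*\|_p$ by (2). So (7) gives $\Phi\le2K\theta^p$.

Suppose that a phase starts with $\mathbb E\,\Phi\le8K\theta^p$. By (9), this bound persists during the phase. Since $(1-\nu)^N\le e^{-2}<1/4$, the phase ends with $\mathbb E\,\Phi\le4K\theta^p$. Decreasing $\theta$ does not increase any $\omega_j$, and hence does not increase $\Phi$. As $\theta^p$ is halved, the bound holds at the start of the next phase. ∎

### Proof of Theorem 6

Correctness of the output follows from (2). We analyze a fixed number of phases of the algorithm without its stopping test, and we keep $K=pHV$.

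*Number of phases.* Thresholding brings bad coordinates closer to $x^*$, and it moves a good one by at most $\theta_j$. By Theorem 5 and Jensen's inequality,
$$\mathbb E\|x-x^*\|_p\le\theta\big((8K)^{1/p}+V^{1/p}\big).$$
By (2), the initial scale is at most $2\|x^*\|_p/\gamma$, and the test succeeds once $\|x-x^*\|_p\le\gamma\varepsilon/2$. By Markov's inequality, it succeeds with probability at least $29/30$ in phase $I$, for some $I=O(\log(V\|x^*\|_p/(\gamma\varepsilon)))$.

*Work in one phase.* The good coordinates cost at most $(N+1)V$. Let $j$ be bad with $|z_j|>\gamma\theta_j$, and put $s=|z_j|/\theta_j>\gamma$. By (8), $\Phi_j/\theta^p\ge d_js^{p-1}\max\{s,1\}$. Hence
$$d_j\le\gamma^{1-p}\,\frac{\Phi_j}{\theta^p}\qquad\text{and}\qquad d_j\min\{1,s\}\le\gamma^{-(p-2)_+}\,\frac{\Phi_j}{\theta^p}. \tag{10}$$
By the first inequality, the bad part of $\operatorname{supp}(x)$ has expected volume at most $8K\gamma^{1-p}$ at any time. This bounds the cost of the bad coordinates when $\theta$ is lowered, because only coordinates in the new support change.

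Call a move of a bad coordinate from $z_j$ to $y_j$ *regular* if $|z_j|>\gamma\theta_j$ and, in addition, $|y_j|\le2|z_j|$ or $|z_j|\ge\theta_j$. By Lemma 4, a regular move has probability at most $2\min\{1,s\}$. By (10) and Theorem 5, the regular moves of one iteration have expected cost at most $16K\gamma^{-(p-2)_+}$.

Any other move that changes $x_j$ is of one of two kinds. Either it takes $|z_j|$ from at most $\gamma\theta_j$ to above that level, or it more than doubles $|z_j|$ from a value in $(\gamma\theta_j,\theta_j)$. Consider a maximal stretch of the phase in which $j$ makes no regular move. It contains at most $1+\lceil\log_2(1/\gamma)\rceil\le H$ such moves. If it contains any, then $x_j\ne0$ at its end. So we can charge these moves to the next regular move of $j$, or to the presence of $j$ in $\operatorname{supp}(x)$ at the end of the phase.

Altogether, the expected work of a phase is at most
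$$(N+1)V+(H+1)\big(16NK\gamma^{-(p-2)_+}+8K\gamma^{1-p}\big)=O\big(H^4V\gamma^{-\max\{1,p-1\}}\big).$$
We multiply by $I$ and apply Markov's inequality with failure probability $1/30$.

*Running time.* Call $j$ *touched* once $T(x)_j$ has been nonzero. Untouched indices have $z_j=y_j=0$ and are not stored. The vector $T(0)$ differs from $T(x^*)=x^*$ only in entries affected by $S^*$, so it has at most $V$ nonzeros. The number of touched indices is thus at most $V$ plus the work.

For each index with $y_j\neq z_j$, we store the iteration of its next move in a priority queue. The waiting time is geometric with parameter $q_j$, and we redraw it whenever $z_j$, $T(x)_j$ or $\theta$ changes. By memorylessness, this simulates Algorithm 2 exactly. There are three costs.

- A change of $x_j$ takes $O(d_j)$ queue and dictionary operations.
- A move that leaves $x_j$ unchanged takes $O(1)$ operations. Both of its endpoints lie in $[-\gamma\theta_j,\gamma\theta_j]$, so its probability is $\gamma$. A touched index thus makes at most $\gamma N=O(H^2)$ such moves per phase, in expectation.
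- Step 3 takes one pass over the touched indices.

The expected number of operations is $\widetilde O(V\gamma^{-\max\{1,p-1\}})$, and each takes time logarithmic in the number of touched indices. A third use of Markov's inequality, again with failure probability $1/30$, completes the proof. ∎

### Proof of Proposition 8

Treat $j$ as good if $|x_j^*|\ge\theta_j$. These coordinates have volume at most $V_\theta$, and their estimates are unchanged. For any other $j$, put $u=|x_j^*|<\theta_j$ and $\Xi_j=\theta_ju^{p-1}$, so that $\sum_j\Xi_j\le\theta^pV_\theta$. We claim that
$$G_j\le-\tfrac\gamma{2pH}\Phi_j+O(\gamma\,\Xi_j)\qquad\text{and}\qquad|z_j|^p\omega_j(z_j)=O(\Phi_j+\Xi_j). \tag{11}$$

Since $x_j$ lies between $0$ and $z_j$, the distance $|x_j-x_j^*|$ is at most $\max\{e_j,u\}$. It is also at most $e_j+\gamma\theta_j$. Hence $G_j\le p\gamma\,\Xi_j$.

If $e_j\le4u$, then the first inequality in (7) gives $\Phi_j=O(H\Xi_j)$, and $|z_j|\le5u$ gives $|z_j|^p\omega_j(z_j)=O(\Xi_j)$. So (11) holds.

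If $e_j>4u$, then $u<\frac34e_j\le|z_j|\le\frac54e_j$. By (5),
$$e_j^p\,\omega_j(z_j)\le\Phi_j\le pH\,e_j^p\,\omega_j(z_j).$$
Moreover, $|x_j-x_j^*|\le\max\{e_j-\gamma\theta_j,\,e_j/4\}$. Therefore
$$e_j-(1-\gamma)|x_j-x_j^*|\ge\max\big\{\gamma e_j,\ \min\{\gamma\theta_j,\tfrac34e_j\}\big\}\ge\tfrac34\gamma e_j\omega_j(e_j)\ge\tfrac9{16}\gamma e_j\omega_j(z_j).$$
Thus $G_j\le-\frac\gamma2e_j^p\omega_j(z_j)$, and (11) holds again.

It follows that (9) holds with $\nu/2$ in place of $\nu$ and $O(HV_\theta)$ in place of $K$. Initially $e_j=|x_j^*|\le\theta_j$, so $\Phi=O(H\theta^pV_\theta)$. We have $(1-\nu/2)^N\le1/e<1/2$, and $V_\theta$ does not decrease when $\theta$ is lowered. The induction of Theorem 5 thus gives $\mathbb E\,\Phi=O(H\theta^pV_\theta)$ throughout.

The error bound follows, since $|x_j-x_j^*|$ is at most $e_j+\theta_j$ for good coordinates and at most $\max\{e_j,u\}$ for the others. The work bound follows as in Theorem 6, with the second part of (11) in place of (8). ∎

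### Independent Copies

Each lower bound places $c$ independent copies of a random instance on disjoint sets of coordinates. Suppose that an algorithm limited to $q$ probes succeeds on one copy with probability at most $1/3$. Here a probe is a read, or the exploration of a new coordinate.

An algorithm that solves the product then spends at least $q+1$ probes on any given copy with probability at least $1/3$. Otherwise we could simulate the other copies, abort before probe $q+1$, and succeed on one copy with probability above $1/3$. Its expected number of probes is therefore at least $c(q+1)/3$.

### Proof of Theorem 9

Let $\delta=2p\gamma\le1/2$ and $m=\lceil\delta^{1-p}/2\rceil$. For a uniformly random $i\in[m]$, define on $\mathbb R^m$
$$T(x)_j=\delta\Big(1-\max_{l\ne j}|x_l|\Big)+(1-\delta)\,x_j\,\mathbf 1_{\{j=i\}},$$
where an empty maximum is $0$. The $i$-th unit vector is a fixed point.

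For two points $x$ and $x'$, let $a=|x_i-x_i'|$, and let $b$ be the $\ell_p$ norm of the other entries of $x-x'$. By convexity, and since $(m-1)\delta^p\le\delta/2$,
$$\|T(x)-T(x')\|_p^p\le\big((1-\delta)a+\delta b\big)^p+(m-1)\delta^p(a^p+b^p)\le\big(1-\tfrac\delta2\big)(a^p+b^p).$$
As $1-p\gamma\le(1-\gamma)^p$, the map is $(1-\gamma)$-Lipschitz. So is a product of $k$ copies.

While $x_i=0$, the value $T(x)$ does not depend on $i$, and a correct answer has $x_i\ne0$. Exploring $q=\lfloor m/3\rfloor$ coordinates thus succeeds with probability at most $1/3$. On $k$ copies, at least $km/9$ coordinates are explored in expectation. ∎

### Proof of Theorem 10

Take a complete binary tree of depth $h$ with $m=2^h$ leaves, directed away from its root. Its incidence matrix has a row for each vertex and a column for each arc, with $+1$ at the tail and $-1$ at the head. Let $A$ be this matrix with the row of a uniformly random leaf $\lambda$ set to zero. Let $b$ be the unit vector of the root, and consider $\frac12\|Ax-b\|_2^2$.

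The Hessian $Q=A^\top A$ has at most five nonzeros per row. The rows and columns of $A$ have $\ell_1$ norms at most $3$ and $2$, so $Q\preceq6I$.

For an arc $e$, let $C_e$ be the component of the tree minus $e$ that does not contain $\lambda$. For every $x$, we have $x_e=\pm\sum_{v\in C_e}(Ax)_v$, and so $x_e^2\le|C_e|\,\|Ax\|_2^2$. On each level, the arcs off the path to $\lambda$ have disjoint sets $C_e$, and one arc is on that path. The tree has fewer than $2m$ vertices, so $\sum_e|C_e|\le4mh$. Thus $Q\succeq I/(4mh)$, and the condition number is at most $24mh$.

The indicator vector of the path to $\lambda$ satisfies $Ax=b$. It is therefore the unique minimizer, with or without the constraint $x\ge0$. It has $h$ nonzeros, and any point at distance less than $1/2$ from it identifies $\lambda$.

The linear term $A^\top b$ does not depend on $\lambda$. The choice of $\lambda$ alters one entry of $A$ and one diagonal entry of $Q$, so a read tests at most one leaf. Hence $q$ reads succeed with probability at most $(q+1)/m$.

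Take the largest $m=2^h$ with $24mh\le\kappa$, so that $m=\Omega(\kappa/\log\kappa)$. With $q+1=\lfloor m/3\rfloor$ and $\lfloor k/h\rfloor$ copies, we obtain $\Omega(km/h)=\Omega(k\kappa/\log^2\kappa)$ reads. ∎

### Proof of Theorem 11

Let $m=2^h\ge4$, $\ell=3h+1$ and $\alpha\le1/(200m^2\ell)$. In terms of the residual $\pi=b-Ax$, a point solves (3) on the orthant if and only if
$$\alpha x=(A^\top\pi)_+. \tag{12}$$
For the column of an arc, this says that $\alpha$ times its flow equals the positive part of the drop in $\pi$ along it.

*The instance.* All trees below are complete, binary and directed away from their roots. Take $m$ *upper trees* of depth $h$. Let $b$ be $1$ at their roots and $0$ elsewhere. Give each of the $m^2$ upper leaves three objects of its own:

- a disconnected *lower tree* of depth $2h$;
- a zero *bridge* column;
- a zero *block* of $m$ rows and $m$ columns.

The incidence matrix of all these trees, together with the zero rows and columns, is public.

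In each upper tree $a\in[m]$, choose a uniformly random leaf $\lambda_a$. Turn its bridge into an arc from $\lambda_a$ to the root of its lower tree. Call the resulting matrix $A_0$.

Next choose a uniformly random $t\in[m]$ and, for each $a$, a uniformly random leaf $\nu_a$ of the lower tree of $\lambda_a$. We obtain $A$ from $A_0$ by setting the bridge of $\lambda_t$ back to zero and filling in the block of $\lambda_t$. We specify the block together with the solution, which equals $1$ on each of its columns. For this description, relabel the trees so that $t=m$.

*The trees $a<m$.* The path from the root to $\nu_a$ has $\ell$ arcs. Define $f_1=1$, $\pi_0=0$, and for $i\in[\ell]$,
$$\pi_i=\pi_{i-1}-\alpha f_i,\qquad f_{i+1}=f_i-\pi_i .$$
Since $2\alpha\ell^2\le1$, induction gives $1\le f_i\le2$ and $-2\alpha i\le\pi_i\le0$. Put flow $f_i$ on the $i$-th arc of the path. Give block column $a$ the entry $f_{\ell+1}$ in row $\nu_a$.

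The residuals along the path are then $\pi_0,\dots,\pi_\ell$, so (12) holds on its arcs. All other arcs outside upper tree $m$ carry no flow. Each of them has residual $0$ at its head and at most $0$ at its tail, so (12) holds there as well.

*The tree $m$.* Give block column $m$ the entry $1/2$ in row $\lambda_m$. On the arcs of this tree, use the solution of (3) for the tree alone, with right-hand side $1$ at the root and $-1/2$ at $\lambda_m$. Then (12) holds on these arcs.

The residuals of this tree sum to $1/2$, so the largest is at least $1/(4m)$. It is attained at the root. Indeed, any other vertex with positive residual has positive inflow, so by (12) its parent has a larger residual. Now descend from the root to $\lambda_m$. As long as the residuals are nonnegative, the flows are at most $1$, and so each arc lowers the residual by at most $\alpha$. Hence
$$\frac1{5m}\le\frac1{4m}-\alpha h\le\pi_{\lambda_m}\le1 .$$

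*The block.* Let $\tau=\alpha-f_{\ell+1}\pi_\ell$, so that $\alpha\le\tau\le5\alpha\ell\le1/(40m^2)$. Define $r_0=0$ and $r_a=r_{a-1}(1+r_{a-1})+\tau$. Since $(2m\tau)^2\le\tau$, induction gives $r_a\le2a\tau\le1/(20m)$ for all $a\le m$.

For $a<m$, block row $a$ has the entry $1$ in block column $a$ and $-(1+r_a)$ in block column $a+1$. Its residual is $r_a$. The entry of $A^\top\pi$ for block column $a<m$ is therefore
$$f_{\ell+1}\pi_\ell+r_a-(1+r_{a-1})r_{a-1}=\alpha,$$
as (12) requires. Block row $m$ has a single entry $\sigma$, in block column $m$, so its residual is $-\sigma$. Condition (12) for that column reads
$$\sigma^2=\tfrac12\pi_{\lambda_m}-(r_m-\tau)-\alpha .$$
The right-hand side lies in $[1/(20m),1/2]$, and we take this equation as the definition of $\sigma>0$. On the zero columns we put $x=0$.

Now (12) holds everywhere, so we have constructed $x^*$. Every row and column of $A$ has at most three nonzeros, each of magnitude at most $2$, so $\|A\|_2^2\le36$. Each of $x^*$ and $\pi$ has at most $m\ell+3m$ nonzeros, so the sparsity is at most $3m\ell$.

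*Finding the block is hard.* The *group* of an upper leaf consists of its row, its bridge, the row of the root of its lower tree, and its block. The groups are disjoint. The rows and columns in which $A$ and $A_0$ differ all lie in the group of $\lambda_t$ or among the rows $\nu_a$.

Run an algorithm on $A_0$ for $q'$ reads. Say that $\lambda_a$ is *found* when a member of its group is read. Reads outside the groups of the $\lambda_a$ return the public answer. So as long as fewer than $m/2$ reads have gone to the groups of tree $a$, a further read finds $\lambda_a$ for the first time with conditional probability at most $2/m$. At most $2q'/m$ trees receive $m/2$ such reads. The expected number of leaves found is thus at most $4q'/m$.

Given $A_0$, the choices of $t$ and of the $\nu_a$ are independent of this run. So the run reads the group of $\lambda_t$ with probability at most $4q'/m^2$, and it reads some row $\nu_a$ with probability at most $q'/m^2$. If neither happens, the run on $A$ is identical.

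The solution is $1$ on the block of $\lambda_t$ and $0$ on all other blocks. A correct answer therefore identifies $\lambda_t$, and one more read would hit its group. Hence $q$ reads succeed with probability at most $5(q+1)/m^2$. This is at most $1/3$ for $q+1=\lfloor m^2/15\rfloor$.

*Parameters.* Set $L=36$ and $\alpha=36/\kappa$. Take the largest $m=2^h$ with $3m\ell\le k$ and $7200m^2\ell\le\kappa$. Then $m=\Omega(\xi/\log\xi)$ and $\ell=O(\log\xi)$. With $\lfloor k/(3m\ell)\rfloor$ copies, we obtain $\Omega(km/\ell)=\Omega(k\xi/\log^2\xi)$ reads. ∎

## Appendix B Algorithmic Comparisons

We ignore logarithmic factors. For a Euclidean contraction with unit prices, the plain iteration and uniformly random coordinate updates cost $n/\gamma$. Algorithm 2 costs $k/\gamma$, which is never larger, and it uses as many rounds of evaluation as the plain iteration. Algorithm 1 is preferable when access to a new coordinate is expensive and computation on the explored ones is cheap. This is especially so for $p<2$, where its explored volume $V\gamma^{1-p}$ is below the work $V/\gamma$ of Algorithm 2.

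For a general quadratic, accelerated projected gradient descent takes time $\operatorname{nnz}(Q)\sqrt\kappa$. Algorithm 2 is faster when $\operatorname{nnz}(Q)>V\sqrt\kappa$. By Theorem 10, the two advantages cannot be combined. In fact, taking $k=\lceil\log_2\kappa\rceil$ in that theorem rules out every bound of the form $V^{C}\kappa^{1-c}$ with constants $C,c>0$. The exchange made by CDPR and ASPR, a higher power of the sparsity for a lower power of the condition number, is therefore unavailable for general Hessians.
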